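# The optimal constant for Work Stealing with latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Work Stealing algorithm when $W$ independent unit tasks start on one of $p$ processors and every message takes $\lambda$ time units. In the single-transfer model of Gast, Khatiri, Trystram and Wagner, the expected makespan was known to be at most $W/p+16.12\,\lambda\log_2(W/2\lambda)+3\lambda$. We prove the bound $W/p+2\gamma_*\lambda\log_2(W/\lambda)+4\lambda$ for all $p\ge2$ and $W\ge\lambda$, where $2\gamma_*<6.47$ is an explicit constant. No smaller constant is valid for all $p$: it is attained when both $W/\lambda$ and $p\lambda/W$ tend to infinity. In the wider range $W/\lambda\le p^2$, we prove a lower bound with constant $5.356$ as $W/\lambda\to\infty$.

**Keywords:** Work Stealing, latency, makespan, branching random walk.

## 1 Introduction

This paper determines how much communication latency can cost the Work Stealing (WS) algorithm on a bag of independent tasks. The criterion is the makespan $C_{\max}$, and we call $C_{\max}-W/p$ the *overhead*. We prove an upper bound on the overhead, and then lower bounds showing that its leading constant is optimal in the worst case over $p$.

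### 1.1 Motivation for a sharp analysis

Under WS, a processor that runs out of tasks asks a random processor for some. On a distributed-memory platform, each attempt keeps it idle for a full round trip. A bound on the overhead tells a user how many processors a workload can occupy efficiently, and this use depends on the constant in the bound. So far the proved constant has been about four times the simulated one, and it was not known how much of this gap could be removed.

### 1.2 Related works

Blumofe and Leiserson [3] bounded the expected makespan of WS by $W/p+O(D)$ for structured computations of depth $D$. Arora, Blumofe and Plaxton [1] gave an analysis by potential functions. For independent unit tasks without latency, Tchiboukdjian, Gast and Trystram [12] obtained an overhead of $3.24\log_2W+O(1)$. Their potential is a sum of $\nu$-th powers of the loads, optimized over $\nu$. We borrow this idea, and our $\gamma_*$ is the constant behind their $3.24$.

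Sanders [10] analyzed random polling with message delays through the number of times a subproblem is split. His bound has leading term $(1+\varepsilon)W/p$, and its additive term is given up to a constant factor.

The closest work is that of Gast, Khatiri, Trystram and Wagner [5] (journal version [6]). They introduced the model studied here and proved
$$\mathbb E[C_{\max}]\le \frac Wp+16.12\,\lambda\log_2\frac W{2\lambda}+3\lambda. \tag{1}$$
To our knowledge, this is the best constant previously proved. They also gave a tail bound. It is stated there without a dependence on $\lambda$ in the exponent, but the proof yields probability $2^{-x/8.06}$ for a deviation of $x\lambda$. Simulations with at most 256 processors suggest a constant between $3.6$ and $3.8$ [5, 8].

Our lower bounds use the law of large numbers for branching random walks of Hammersley [7], Kingman [9] and Biggins [2].

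### 1.3 Contributions

First, we replace $16.12$ by $2\gamma_*<6.47$ for all $p\ge2$ and $W\ge\lambda$, with an exponential tail bound (Theorem 4.1). The new bound is smaller than (1) whenever $W\ge4\lambda$. Second, we show that $2\gamma_*$ is the exact constant when $W/\lambda\to\infty$ and $p\lambda/W\to\infty$ (Theorem 5.1(i)). Third, we show that the constant is at least $5.356$ when $W/\lambda\to\infty$ with $W/\lambda\le p^2$ (Theorem 5.1(ii)). This range includes instances in which $W/p$ dominates the overhead.

The upper bound has two new ingredients. One is a potential that gives credit for a request as soon as it is sent. The other is an extremal inequality showing that, for this potential, synchronized requests are the worst possible timing.

## 2 Work-Stealing

### 2.1 Notation and definition

There are $p\ge2$ identical processors, and we write $m=p-1$. Time is discrete and the latency is an integer $\lambda\ge1$. At time $0$, processor $P_1$ holds all $W$ unit tasks.

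For $\nu>1$, define
$$a=2^{1-\nu},\qquad \kappa(\nu)=-\ln\Big(a+\frac{1-a}{e}\Big),\qquad \gamma(\nu)=\frac{\nu\ln2}{\kappa(\nu)},\qquad \gamma_*=\min_{\nu>1}\gamma(\nu).$$
The function $\kappa$ is positive, increasing and concave, so the sublevel sets of $\gamma$ are intervals. We have $\gamma(2.9)\approx3.23542$, $\gamma(2.94)\approx3.23496$ and $\gamma(3)\approx3.23585$. Hence the minimum is attained at some $\nu_*\in(2.9,3)$, with $2\gamma_*<6.47$ and $\kappa(\nu_*)>0.62$.

### 2.2 WS algorithm

At each integer time $t$, four steps take place in order.

1. The answers sent at time $t-\lambda$ are delivered.
2. The requests sent at time $t-\lambda$ are treated one by one, in uniformly random order.
3. Every processor with no task and no unanswered request sends a request to a victim chosen uniformly among the $m$ others.
4. Every processor that has a task executes one during $[t,t+1)$.

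Requests are answered by the rules of [5].

- **Work division.** A victim with $w$ tasks sends $\lfloor(w-\lambda)/2\rfloor$ of them.
- **Steal threshold.** The request fails if this number is not positive.
- **Single work transfer.** A victim that accepts a request at time $t$ rejects all other requests treated during $[t,t+\lambda)$.

This description fixes two details of [5]. The stolen amount is rounded down. Also, a transfer begun at $t$ is complete at $t+\lambda$, so both processors can be robbed at that instant. Our constant relies on the second convention.

We let the algorithm continue after $C_{\max}$, when all requests fail. Requests are numbered $1,2,\dots$ in their order of treatment, and $s_k$ is the sending time of request $k$. We draw the order of simultaneous requests when they are sent. We reveal the victim of a request only when it is treated, which is legitimate because it has no earlier effect.

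A victim keeps more than $\lambda$ tasks, so some processor is busy in every time slot before $C_{\max}$. It follows that
$$s_{k+m}\ge s_k+2\lambda\qquad\text{whenever } s_{k+m}<C_{\max}. \tag{2}$$
Otherwise the $p$ requests $k,\dots,k+m$ would all be unanswered at time $s_{k+m}$, and every processor would be idle.

Let $R(t)$ be the number of requests sent before time $t$. Each request makes its sender idle for $2\lambda$ slots, and there is no other idle time. At most one such period per processor extends beyond $C_{\max}$. Thus
$$pt\le W+2\lambda R(t),\qquad pC_{\max}\ge W+2\lambda\big(R(C_{\max})-p\big). \tag{3}$$

## 3 Theoretical Analysis

### 3.1 Principle

By (3), it suffices to bound the number of requests. The difficulty is that a steal locks both processors for $\lambda$ time units, during which requests sent to them are wasted. The waste depends on the timing of the requests, which itself depends on the past of the execution.

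The analysis of [5] samples the system every $\lambda$ time units. We instead follow it one request at a time. The potential of a piece of work is discounted by the chance that a request already in flight will split it. The potential then decreases at each sending, by a factor that depends only on the number of requests in flight. What remains is a deterministic problem about sequences satisfying (2), which we solve exactly.

### 3.2 The tree of pieces

The initial work is the *root piece*. A successful steal *splits* the victim's piece into two children: the tasks kept (left child) and the tasks sent (right child). A piece $v$ has a depth $g_v$, a creation time $b_v$, and a *deadline* $d_v$, the time at which it ends if it is never split. Put $L_v=d_v-b_v$. The root has $g=b=0$ and $L=W$.

If $v$ is split at time $t$ and $w=d_v-t$, its children $v'$ have
$$L_{v'}=\lambda+\lceil(w-\lambda)/2\rceil\quad\text{and}\quad L_{v'}=\lambda+\lfloor(w-\lambda)/2\rfloor, \tag{4}$$
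respectively. At a given moment of time step $t$, a piece is *live* if it has been created, has not been split, and satisfies
$$d_v\ge\max(t,b_v+\lambda)+\lambda+2.$$
It is *available* if it is live and $t\ge b_v+\lambda$. By the rules of Section 2.2, a request succeeds exactly when its victim holds an available piece. Each processor holds, or is about to receive, at most one piece that is neither split nor finished.

**Lemma 3.1.**
*(i) Every piece satisfies $L_v\le1+W2^{-g_v}$. Every live piece satisfies $2^{-g_v}\ge2\lambda/W$.*

*(ii) If $v_0,\dots,v_j$ is the path from the root to a piece that is never split, then*
$$W\le\sum_{i=0}^j2^i\,(C_{\max}-b_{v_i}).$$

*Proof.* In (4) we have $w\le L_v-\lambda$, so $L_{v'}-1\le(L_v-1)/2$. This gives the first claim of (i). The second follows because a live piece has $L_v\ge2\lambda+2$.

Equation (4) also gives $w\le2L_{v'}$. Hence, for $i<j$,
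$$L_{v_i}\le (b_{v_{i+1}}-b_{v_i})+2L_{v_{i+1}}\le(C_{\max}-b_{v_i})+2L_{v_{i+1}}.$$
Iterating and using $L_{v_j}\le C_{\max}-b_{v_j}$ proves (ii). ∎

## 4 Detailed Analysis

This section proves the following upper bound.

**Theorem 4.1.** *For all $p\ge2$, $\lambda\ge1$, $W\ge\lambda$ and $x\ge0$,*
$$(i)\qquad \mathbb E[C_{\max}]\le\frac Wp+2\gamma_*\lambda\log_2\frac W\lambda+4\lambda,$$
$$(ii)\qquad \mathbb P\Big[C_{\max}>\frac Wp+2\gamma_*\lambda\log_2\frac W\lambda+(3+x)\lambda\Big]\le\tfrac12e^{-0.31x}.$$
*In particular, $\mathbb E[C_{\max}]\le W/p+6.47\,\lambda\log_2(W/\lambda)+4\lambda$.*

Fix $\nu\ge5/2$ and write $\kappa=\kappa(\nu)$. For integers $\ell\ge0$, let
$$\psi(\ell)=a+(1-a)e^{-\ell/m},\qquad f(\ell)=\ln\frac{\psi(\ell)}{\psi(\ell+1)}.$$
With $y_0=\ln\frac{1-a}{a}$, expanding $\psi(\ell-1)\psi(\ell+1)$ gives, for $\ell\ge1$,
$$\delta_\ell:=f(\ell-1)-f(\ell)=\ln\left(1+\frac{\cosh(1/m)-1}{2\cosh^2\big((\ell/m-y_0)/2\big)}\right)>0.$$
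So $f$ is decreasing. Moreover $y_0\ge\ln(2^{3/2}-1)>1/2$, and $\delta_\ell$ decreases with $|\ell/m-y_0|$. Therefore
$$\delta_\ell\ge\delta_{m-\ell}\qquad\text{for } m/2\le\ell\le m-1. \tag{5}$$

A request is *in flight* if it has been sent but not yet treated. For a live piece $v$, let $M_v$ be the number of requests in flight that will be treated at time $b_v+\lambda$ or later, whatever their victims. The *potential* is
$$\Phi=\sum_{v\text{ live}}2^{-\nu g_v}\,\psi(M_v).$$
The number of requests in flight just before request $k$ is sent is
$$B_k=\#\{j<k:\ s_k-s_j<\lambda\}.$$

We view the execution as a sequence of *events*: sending one request, treating one request, or passing to the next time step. Let $N$ denote the number of requests sent so far.

The proof of Theorem 4.1 has three lemmas. Lemma 4.2 shows that request $k$ reduces the potential by a factor $e^{-f(B_k)}$. Lemma 4.3 bounds the product of these factors for every possible timing. Lemma 4.4 combines the two.

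**Lemma 4.2.** *Along the sequence of events, $Z=\Phi\exp\big(\sum_{k\le N}f(B_k)\big)$ is a nonnegative supermartingale with initial value at most $1$.*

*Proof.* Initially $\Phi\le\psi(0)=1$. The past determines the type of the next event, and we consider each type.

**Case 1: request $k$ is sent.** It will be treated at time $s_k+\lambda$, which is at least $b_v+\lambda$ for every existing piece $v$. So each $M_v$ increases by one, from a value at most $B_k$. Since $f$ is decreasing, the term of $v$ is multiplied by $e^{-f(M_v)}\le e^{-f(B_k)}$. Hence $Z$ does not increase.

**Case 2: a request is treated at time $t$.** If $v$ is live but not available, the request cannot split $v$ and is not counted in $M_v$. The term of $v$ is unchanged.

If $v$ is available, then $M_v\ge1$, and $v$ is split with probability $1/m$. Step 3 of time $t$ has not yet occurred, so every request in flight will be treated before $t+\lambda$. Both children therefore have $M=0$, and together they contribute at most $2\cdot2^{-\nu(g_v+1)}=a2^{-\nu g_v}$. If $v$ is not split, $M_v$ decreases by one. The expected new contribution, divided by $2^{-\nu g_v}$, is at most
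$$\frac am+\Big(1-\frac1m\Big)\psi(M_v-1)=a+(1-a)\Big(1-\frac1m\Big)e^{-(M_v-1)/m}\le\psi(M_v).$$
Summing over $v$ shows that $Z$ does not increase in conditional expectation.

**Case 3: time advances.** The numbers $M_v$ are unchanged, and the set of live pieces can only shrink. ∎

The next lemma is deterministic. Equality holds in it when the requests are sent in complete batches of $m$, spaced $2\lambda$ apart.

**Lemma 4.3.** *Let $s_1\le\dots\le s_N$ satisfy $s_{k+m}\ge s_k+2\lambda$ whenever $k+m\le N$. Then*
$$\sum_{k=1}^Nf(B_k)\ge\frac{\kappa N}m.$$

*Proof.* For $1\le\ell\le m-1$, let
$$A_\ell=\{k\le N:B_k\ge\ell\}=\{k:\ \ell<k\le N,\ s_k-s_{k-\ell}<\lambda\}.$$
Since $B_k\le m-1$, we have
$$\sum_{k=1}^Nf(B_k)=Nf(0)-\sum_{\ell=1}^{m-1}\delta_\ell|A_\ell|. \tag{6}$$
Fix $\ell$ with $m/2\le\ell\le m-1$, and put $h=m-\ell$, so that $1\le h\le\ell$. We prove two inequalities.

*First inequality: $|A_\ell|+|A_h|\le N$.* If $k\in A_\ell$ and $k+h\in A_h$, then $s_{k+h}-s_{k-\ell}<2\lambda$, contrary to the hypothesis. So $A_\ell$ and $A_h-h$ are disjoint subsets of $\{1,\dots,N\}$.

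*Second inequality: $|A_\ell|\le Nh/m$.* Suppose that $k<k'$ lie in $A_\ell$ and $k'-k\le\ell$. Then $s_{k'}-s_k<\lambda$, so $s_{k'}-s_{k-\ell}<2\lambda$. This forces $k'-k+\ell<m$, that is, $k'-k<h$. Thus no two elements of $A_\ell$ differ by a number in $[h,\ell]$. Consequently
$$D=\{k-j:\ k\in A_\ell,\ h\le j\le\ell\}$$
is a subset of $\{1,\dots,N\}$ disjoint from $A_\ell$.

Cut $A_\ell$ into blocks wherever two consecutive elements differ by more than $\ell-h+1$. Within a block, the distance to the first element can neither enter $[h,\ell]$ nor jump over it. Each block therefore has at most $h$ elements, and there are at least $|A_\ell|/h$ blocks.

Now scan $A_\ell$ in increasing order. Every element $k$ adds at least one new integer to $D$, namely $k-h$. The first element of a block adds $\ell-h+1$ new integers. Hence
$$N\ge|A_\ell|+|D|\ge2|A_\ell|+\frac{|A_\ell|}h(\ell-h)=\frac mh|A_\ell|.$$

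*Conclusion.* For $1\le i\le m-1$, put $u_i=|A_i|-N(m-i)/m$. The two inequalities say that $u_\ell+u_h\le0$ and $u_\ell\le0$. By (5),
$$\delta_\ell u_\ell+\delta_hu_h=\delta_h(u_\ell+u_h)+(\delta_\ell-\delta_h)u_\ell\le0.$$
Sum over the pairs $\{\ell,m-\ell\}$, using $u_{m/2}\le0$ for the middle term when $m$ is even. This gives $\sum_i\delta_iu_i\le0$. By (6),
$$\sum_{k=1}^Nf(B_k)\ge N\Big(f(0)-\sum_{i=1}^{m-1}\delta_i\frac{m-i}m\Big)=\frac Nm\sum_{i=0}^{m-1}f(i)=\frac Nm\ln\frac{\psi(0)}{\psi(m)}=\frac{\kappa N}m.\qquad∎$$

**Lemma 4.4.** *Let $\nu\ge5/2$ and $y\ge1$. With probability at least $1-1/y$, the inequality*
$$\sum_{v\text{ live}}2^{-\nu g_v}\le\frac ya\,e^{-\kappa(\nu)N/m}$$
*holds initially and after every event.*

*Proof.* By Lemma 4.2 and the maximal inequality for nonnegative supermartingales, $\sup Z\le y$ with probability at least $1-1/y$. If no piece is live, there is nothing to prove. Otherwise the current time is less than $C_{\max}$, so (2) allows us to apply Lemma 4.3. It gives $\Phi\le ye^{-\kappa N/m}$, and we conclude with $\psi\ge a$. ∎

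*Proof of Theorem 4.1.* If $W\le2\lambda+1$, then $C_{\max}=W\le3\lambda$ and both claims hold. Assume $W\ge2\lambda+2$ and take $\nu=\nu_*$.

Let $\tau$ be the first time at which no piece is live after step 2. Then $\tau\ge1$. No piece is split afterwards, and every unsplit piece has deadline at most $\tau+2\lambda+1$. By (3),
$$C_{\max}\le\tau+3\lambda\le\frac Wp+\frac{2\lambda R(\tau)}m+3\lambda. \tag{7}$$

Just after request number $R(\tau)$ is sent, some piece is live. Apply Lemma 3.1(i), and Lemma 4.4 with $y=e^z$ for $z\ge0$. With probability at least $1-e^{-z}$,
$$(2\lambda/W)^\nu\le e^z\,2^{\nu-1}e^{-\kappa R(\tau)/m}.$$
This inequality is equivalent to
$$\frac{R(\tau)}m\le\gamma_*\log_2\frac W\lambda+\frac{z-\ln2}\kappa. \tag{8}$$
Taking $z=\ln2+\kappa x/2$ and using (7) proves (ii), since $\kappa>0.62$. Integrating the tail bound (8) gives
$$\frac{\mathbb E[R(\tau)]}m\le\gamma_*\log_2\frac W\lambda+\frac{1-\ln2}\kappa.$$
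As $2(1-\ln2)/\kappa<1$, (i) follows from (7). ∎

## 5 Tightness Analysis

We now bound the overhead from below. Define
$$\gamma_0=\inf_{0<\theta<1}\frac1\theta\ln\frac2{1-\theta}=2.6783\ldots,$$
which is the root larger than $1$ of $\gamma_0=1+\ln(2\gamma_0)$. Its reciprocal is the constant that governs the saturation level of random binary search trees [4].

**Theorem 5.1.** *Consider a sequence of instances along which $n=\log_2\min(W/\lambda,\,p^2)$ tends to infinity, and let $\varepsilon>0$.*

*(i) If $p\lambda/W\to\infty$, then with probability tending to $1$,*
$$C_{\max}\ge\frac Wp+(2\gamma_*-\varepsilon)\lambda\log_2\frac W\lambda.$$

*(ii) With no further assumption, with probability tending to $1$,*
$$C_{\max}\ge\frac Wp+(2\gamma_0-\varepsilon)\lambda n.$$

Since the overhead is nonnegative, the same bounds hold for $\mathbb E[C_{\max}]$ far enough along the sequence. In the regime of (i), Theorem 4.1 then gives
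$$\mathbb E[C_{\max}]-W/p\sim2\gamma_*\lambda\log_2(W/\lambda).$$
So the constant of Theorem 4.1 cannot be lowered, even if $4\lambda$ is replaced by any fixed multiple of $\lambda$.

### 5.1 Clocks and slow paths

We identify the pieces with vertices of the infinite binary tree, and generate the victims with exponential clocks.

**Lemma 5.2.** *The execution can be constructed together with i.i.d. exponential variables $(\xi_v)$ of rate $1$, indexed by the tree, and i.i.d. exponential variables $(\Delta_k)$ of rate $m$, so that the following holds. If request $k$ splits $v$, then $\xi_v$ is the sum of the $\Delta_j$ over the requests $j\le k$ at whose treatment $v$ is available.*

*Proof.* Give each vertex $v$ a timer with initial value $\xi_v$. To treat request $k$, assign a timer to each of the $m$ possible victims. A processor that holds an available piece uses the timer of that piece, and any other processor uses a fresh exponential variable of rate $1$. The victim is the processor with the smallest timer, and $\Delta_k$ is the value of that timer. Subtract $\Delta_k$ from the timers of all available pieces. (The sender holds none.)

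By induction and the memoryless property, the timers of the vertices not yet split remain i.i.d. exponential of rate $1$, given the past execution and the past $\Delta_j$. Hence the victim is uniform, $\Delta_k$ has rate $m$, and both are independent of the past. A piece is split exactly when its timer reaches zero. ∎

We use the following form of the Hammersley–Kingman–Biggins theorem [7, 9, 2] (see also [11, Chapter 1]). Put i.i.d. copies of a nonnegative variable $X$ on the vertices of the binary tree, with $\mathbb E e^{\theta X}<\infty$ for some $\theta>0$. Let $H_j$ be the largest sum along a downward path of $j$ vertices starting at the root. Then
$$\frac{H_j}j\longrightarrow\inf_{\theta>0}\frac{\ln(2\,\mathbb Ee^{\theta X})}\theta\qquad\text{almost surely}. \tag{9}$$

For $X=\xi_v$, the limit is $\gamma_0$. For $X=\lceil\xi_v\rceil$, it is $\gamma_*$. Indeed, in that case $\mathbb Ee^{\theta X}=(1-e^{-1})/(e^{-\theta}-e^{-1})$ for $\theta<1$, and it is infinite otherwise. This expression equals $2^{\nu-1}$ at $\theta=\kappa(\nu)$, and $\kappa$ maps $(1,\infty)$ onto $(0,1)$.

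For $0<\eta<1/3$, put $G_v^\eta=\lceil\xi_v/(1+2\eta)-3\eta\rceil\ge0$.

**Lemma 5.3.** *(i) If $0<c'<\gamma_*$, there is $\eta\in(0,1/3)$ for which, almost surely, there exist an infinite path $v_0,v_1,\dots$ from the root and a finite $K\ge0$ with*
$$\sum_{i<j}G^\eta_{v_i}\ge c'j-K\qquad\text{for all } j\ge0.$$

*(ii) If $0<c'<\gamma_0$, the same holds with $\xi_{v_i}$ in place of $G^\eta_{v_i}$.*

*In both cases the law of $K$ does not depend on $p$, $W$ or $\lambda$.*

*Proof.* By (9) and Fatou's lemma, there is an integer $u$ with $\mathbb E H_u>c'u$, for the weights $\lceil\xi_v\rceil$ in (i) and $\xi_v$ in (ii). As $\eta\downarrow0$, the weights $G_v^\eta$ increase almost surely to $\lceil\xi_v\rceil$. By monotone convergence, the strict inequality in (i) also holds for $G^\eta_v$ when $\eta$ is small.

Starting at the root, follow a path of $u$ vertices with maximum sum. Move to the left child of its last vertex and repeat. The successive sums are independent copies of $H_u$. The strong law of large numbers and the nonnegativity of the weights give the claim. The construction uses only the variables $\xi_v$. ∎

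### 5.2 Validation of the bound

*Proof of Theorem 5.1.* Fix constants $0<c<c'$, with $c'<\gamma_*$ in part (i) and $c'<\gamma_0$ in part (ii). It suffices to show that the probability of
$$\mathcal E=\{C_{\max}-W/p<2c\lambda n\}$$
tends to zero. In part (i), note that $n=\log_2(W/\lambda)$ eventually.

Take the path and the variable $K$ from the corresponding part of Lemma 5.3. Take $\eta$ from that lemma in part (i), and $\eta=1$ in part (ii). Let $v_j$ be the last piece on the path that is ever created. It is never split.

On $\mathcal E$, inequality (3) gives, for large $n$,
$$R(C_{\max})\le p(cn+1)\le4pn. \tag{10}$$
Let $\sigma_k=\Delta_1+\dots+\Delta_k$, and let $\mathcal G$ be the event that
$$K\le\sqrt n\qquad\text{and}\qquad|\sigma_k-k/m|\le\eta\ \text{ for all } k\le4pn.$$
By Kolmogorov's inequality, the second condition fails with probability at most $4pn/(m\eta)^2$. This tends to zero because $n\le2\log_2p$. Hence $\mathbb P[\mathcal G]\to1$. In each part we assume $\mathcal E\cap\mathcal G$ and reach a contradiction for large instances.

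**Part (i).** For $r\ge1$, let *round* $r$ consist of the requests that are sent before $C_{\max}$ and treated during $[(2r-1)\lambda,(2r+1)\lambda)$. A round contains at most $m$ requests by (2), and at most one from each processor. Call such a request *late* if it is treated after time $(2r-1)\lambda$.

After each successful steal, the victim executes $\lambda$ tasks before it accepts another request. So there are at most $W/\lambda$ successful steals. A processor other than $P_1$ that never steals successfully sends requests only at multiples of $2\lambda$, and these are not late. Each round therefore has at most $1+W/\lambda$ late requests, which is at most $\eta m$ for large instances.

The requests of a round have consecutive numbers, and so do its late requests. By (10) and $\mathcal G$, the $\Delta_k$ sum to at most $1+2\eta$ over a round, and to at most $3\eta$ over its late requests.

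Suppose that $v$ is created in round $r$ and split in round $r+q$, where the root is created in an empty round $0$. In round $r$, the piece $v$ can be available only to late requests. Lemma 5.2 gives $\xi_v\le3\eta+q(1+2\eta)$, and hence $q\ge G_v^\eta$. Summing along the path shows that $v_j$ is created in a round numbered at least $c'j-\sqrt n$. Thus
$$C_{\max}\ge(2c'j-2\sqrt n-1)\lambda. \tag{11}$$

On the other hand, $W/p\le\lambda$ for large instances, so $\mathcal E$ gives $C_{\max}\le(2cn+1)\lambda$. Lemma 3.1(ii) gives $W\le2^{j+1}C_{\max}$, and therefore $j\ge n-1-\log_2(2cn+1)$. Since $c'>c$, this contradicts (11) for large $n$.

**Part (ii).** The event $\mathcal E$ grows with $c$, so we may assume $c\ge2.678$. Take $\nu=5/2$, for which $\gamma(\nu)<3.3$. Add to $\mathcal G$ the event of Lemma 4.4 with $y=n$, so that still $\mathbb P[\mathcal G]\to1$. All $o(n)$ terms below are deterministic and uniform in $i$.

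For $1\le i\le j$, let $k_i$ be the number of the request that creates $v_i$, and put $k_0=0$. The pieces $v_0,\dots,v_{i-1}$ are available to disjoint sets of requests, all numbered at most $k_i$. By Lemmas 5.2 and 5.3,
$$c'i-\sqrt n\le\sum_{h<i}\xi_{v_h}\le\sigma_{k_i}\le\frac{k_i}m+1. \tag{12}$$
Take $i=j$ and use $k_j\le p(cn+1)$. This shows that $j\le(1-\beta)n$ for large $n$, where $\beta=(1-c/c')/2>0$.

We next bound $C_{\max}-b_{v_i}$. Consider the moment just after $v_i$ is created, and let $U_i$ be the number of tasks not yet executed. On $\mathcal E$ the total idle time is less than $2c\lambda np$, so
$$C_{\max}-b_{v_i}\le U_i/p+2c\lambda n.$$
The remaining tasks belong to at most $p$ unsplit pieces. A piece that is not live has at most $2\lambda+1$ of them. A live piece $v$ has at most $1+W2^{-g_v}$, by Lemma 3.1(i). The power mean inequality and Lemma 4.4, in which $N\ge k_i$, give
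$$\frac{U_i}p\le3\lambda+W\Big(\frac1p\sum_{v\text{ live}}2^{-\nu g_v}\Big)^{1/\nu}\le3\lambda+W\Big(\frac n{ap}\Big)^{2/5}2^{-k_i/(m\gamma(\nu))}.$$
We have $p\ge2^{n/2}$ and $c'/\gamma(\nu)>0.81$. Together with (12), this yields
$$C_{\max}-b_{v_i}\le(2cn+3)\lambda+W\,2^{-n/5-0.81i+o(n)}.$$
Insert this bound in Lemma 3.1(ii), and use $\lambda\le W2^{-n}$ and $j\le(1-\beta)n$:
$$W\le2^{j+1}(2cn+3)\lambda+W\,2^{0.19j-n/5+o(n)}\le W\big(2^{-\beta n+o(n)}+2^{-n/100+o(n)}\big).$$
This is impossible for large $n$. ∎

### 5.3 Discussion

The worst case of the upper bound is realized by the algorithm itself. When $p\gg W/\lambda$, almost all processors never obtain work, and their requests arrive together every $2\lambda$ time units. This is the timing for which Lemma 4.3 is an equality.

When $W/\lambda\to\infty$ with $W/\lambda\le p^2$, the ratio of the expected overhead to $\lambda\log_2(W/\lambda)$ eventually lies between $5.356$ and $6.47$. Theorem 4.1 is thus within a factor $1.21$ of the truth in this range. In particular, the value $3.8$ fitted in [5] is not the asymptotic constant there. This does not conflict with those simulations, which have $p\le256$.

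A lower bound of order $\lambda\log_2(W/\lambda)$ needs some restriction on $p$. For $p=2$, the first steal balances the two processors, and the overhead is $O(\lambda)$ for every $W$.

## 6 Conclusion

For independent unit tasks in the single-transfer model, the best constant $C$ for which
$$\mathbb E[C_{\max}]\le W/p+C\lambda\log_2(W/\lambda)+O(\lambda)$$
holds uniformly in $p$ is $C=2\gamma_*\approx6.47$.

The exact constant when $p$ is much smaller than $W/\lambda$ remains open. The value $2\gamma_0$ corresponds to a system in which no request is lost to a lock. Proving a matching upper bound in that regime appears to require showing that large groups of processors rarely run out of work together.

## References

[1] N. S. Arora, R. D. Blumofe and C. G. Plaxton. Thread scheduling for multiprogrammed multiprocessors. *Theory of Computing Systems* 34 (2001), 115–144.

[2] J. D. Biggins. The first- and last-birth problems for a multitype age-dependent branching process. *Advances in Applied Probability* 8 (1976), 446–459.

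[3] R. D. Blumofe and C. E. Leiserson. Scheduling multithreaded computations by work stealing. *Journal of the ACM* 46 (1999), 720–748.

[4] L. Devroye. A note on the height of binary search trees. *Journal of the ACM* 33 (1986), 489–498.

[5] N. Gast, M. Khatiri, D. Trystram and F. Wagner. A new analysis of Work Stealing with latency. arXiv:1805.00857, 2018.

[6] N. Gast, M. Khatiri, D. Trystram and F. Wagner. Analysis of Work Stealing with latency. *Journal of Parallel and Distributed Computing*, 2021.

[7] J. M. Hammersley. Postulates for subadditive processes. *Annals of Probability* 2 (1974), 652–680.

[8] M. Khatiri, D. Trystram and F. Wagner. Work Stealing with latency. arXiv:1805.01768, 2018.

[9] J. F. C. Kingman. The first birth problem for an age-dependent branching process. *Annals of Probability* 3 (1975), 790–801.

[10] P. Sanders. Asynchronous random polling dynamic load balancing. In *Proceedings of ISAAC 1999*, Springer, 37–48.

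[11] Z. Shi. *Branching Random Walks.* Lecture Notes in Mathematics 2151, Springer, 2015.

[12] M. Tchiboukdjian, N. Gast and D. Trystram. Decentralized list scheduling. *Annals of Operations Research* 207 (2013), 237–259.
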